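# A Short Proof of the Rules for Welldefined Decision Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal decision in an influence diagram usually depends on only a part of its past. Nielsen and Jensen gave four graphical rules for finding this part, and their main theorem says that the rules are sound and complete. We prove the theorem by one induction on the number of decisions. The usual elimination step replaces the last decision by a value node, and we show that the step can be reversed: every realization of the smaller diagram is reproduced by a realization of the original one. Soundness and completeness both reduce to the case of the last decision.

The proof covers past decisions as well as chance variables, and it does not exploit ties or impossible observations. It also yields the criteria for relevant utility functions, significant variables and welldefined decision scenarios.

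## 1 INTRODUCTION

The table that stores a decision function grows exponentially with the number of variables it consults. One therefore wants to read from the graph which observations a decision can need. The same question determines whether a diagram with a partial temporal order has an unambiguous solution. Theorem 3 of [Nielsen and Jensen, 1999] answers it with four mutually recursive rules.

The difficult half is completeness. Given a variable selected by the rules, one must construct probabilities and utilities for which it matters, although all later decisions adapt optimally to the construction. Nielsen and Jensen argue this half by generalizing from examples, and they refer elsewhere for the details of soundness. The gap in their completeness argument is discussed in [Everitt et al., 2021] and [van Merwijk et al., 2022].

The latter paper is the closest earlier work. It proves a complete criterion for the value of observing a chance variable in a soluble diagram, a class that also permits some forgetting. Its proof selects a system of paths for the observation, and then further systems for all informational arcs on those paths. It brings the resulting tree into a normal form by graph homomorphisms, and proves that the subtrees do not leak information to one another.

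We borrow from that paper a device for making a decision repeat an observation. The new point is that the device, applied to everything the last decision requires, inverts the elimination of that decision. We therefore never follow a path through a later decision, and we need no trees, homomorphisms, normal forms or subtree independence. The only results we import are two basic facts about d-separation. Like Nielsen and Jensen, we assume no-forgetting.

Section 2 fixes the notation. Section 3 states the rules, proves three lemmas, and derives the theorem and its corollaries. Section 4 notes the resulting algorithm.

## 2 INFLUENCE DIAGRAMS

A *partial influence diagram* (PID) is a directed acyclic graph of chance nodes, decision nodes and childless value nodes. The chance and decision nodes are its *variables*. A PID induces a partial temporal order on its variables. The linear extensions of this order are the *admissible orders*, and two incomparable variables are called *incompatible*.

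Until the corollaries we fix an admissible order $<$ and delete the informational arcs. Thus a *diagram* $\mathcal I$ will mean a directed acyclic graph in which decisions have no parents and value nodes have no children, together with a total order of the variables in which each decision precedes the other variables descending from it. The decisions are $D_1<\dots<D_n$, and $P_i$ is the set of variables preceding $D_i$. We write $\mathrm{de}(D)$ for $D$ together with its descendants, value nodes included.

A *realization* assigns finite state spaces to the variables, conditional probability functions to the chance nodes, and utility functions to the value nodes. The total utility $\Psi$ is the sum of the utility functions. (The state spaces have to be part of the realization: Example 2 shows that the theorem fails if they are prescribed.)

A *walk* may follow arcs in either direction and may repeat nodes and arcs. An inner position of a walk is a *collider* if both adjacent arcs point into it. The walk is *$Z$-open* if the node at each inner position lies in $Z$ exactly when that position is a collider. We use two standard facts [Geiger et al., 1990], [Shachter, 1998]:

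- Two nodes outside $Z$ are d-connected given $Z$ if and only if a $Z$-open walk joins them.
- If $A$, $B$, $Z$ are disjoint sets in a Bayesian network and no $Z$-open walk joins $A$ to $B$, then $A$ and $B$ are independent given $Z$.

### 2.1 EVALUATION

Give each decision a uniform distribution, so that a realization becomes a Bayesian network. A *history* for $D_i$ is a configuration $p$ of $P_i$ of positive probability. Since $D_i$ is independent of $P_i$, we may condition on any history $p$ together with any option $d$ for $D_i$. The diagram is solved by the usual recursion

$$
Q_n(p,d)=E[\Psi\mid p,d],\qquad
Q_i(p,d)=E\Big[\max_{d'}Q_{i+1}(P_{i+1},d')\ \Big|\ p,d\Big]. \tag{1}
$$

The *optimal strategy* for $D_i$ is the function $\delta_i$ that maps $p$ to the set of maximizers of $Q_i(p,\cdot)$.

**Definition 1.** A variable $X\in P_i$ is *required* for $D_i$ if, in some realization, $\delta_i$ differs on two histories that differ only in $X$. A value node $\psi$ is *relevant* for $D_i$ if $\delta_i$ differs in two realizations that differ only in $\psi$.

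The treatment of ties will not matter. We prove soundness for the whole set of maximizers, and completeness with a single-valued $\delta_i$.

## 3 CHARACTERIZING THE REQUIRED PAST

### 3.1 THE RULES

For a set $S$ of nodes, let $\mathrm{con}_i(S)$ consist of those $X\in P_i$ that either belong to $S$ or are joined to $S\setminus P_i$ by a $P_i$-open walk. Cutting a walk at its last visit to $X$ shows that the second alternative is d-connection given $P_i\setminus\{X\}$.

The rules of [Nielsen and Jensen, 1999] generate a set $U_i$ of value nodes and a set $R_i\subseteq P_i$, for $i=n,\dots,1$ in turn.

**Rule 1.** $U_i$ contains the value nodes in $\mathrm{de}(D_i)$.

**Rule 2.** $U_i$ contains $U_j$ whenever $j>i$ and $R_j$ meets $\mathrm{de}(D_i)$.

**Rule 3.** $R_i$ contains $\mathrm{con}_i(U_i)$.

**Rule 4.** $R_i$ contains $\mathrm{con}_i(R_j)$ whenever $j>i$ and $U_j$ meets $U_i$.

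Nothing else belongs to $U_i$ or $R_i$. The original Rule 4 mentions only d-connections that end in chance variables. This makes no difference, since a $P_i$-open walk that starts at a decision outside $P_i$ can only descend, and so never reaches $P_i$.

### 3.2 ELIMINATING THE LAST DECISION

Write $D,P,U,R$ for $D_n,P_n,U_n,R_n$. Thus $U$ is the set of value nodes descending from $D$, and $R=\mathrm{con}_n(U)$.

**Definition 2.** The diagram $\mathcal I'$ is obtained from $\mathcal I$ by deleting $\mathrm{de}(D)$ and adding a value node $\omega$ with parent set $R$. If $U$ is empty, then so is $R$; in that case we add no node and read $\omega$ as zero.

Eliminations of this kind are classical [Tatman and Shachter, 1990], [Zhang, 1998], [Shachter, 1999]. Primes will mark objects belonging to $\mathcal I'$. Let $\pi$ send the members of $U$ to $\omega$ and fix all other value nodes. It maps the value nodes of $\mathcal I$ onto those of $\mathcal I'$.

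**Lemma 1.** *For $i<n$ we have $U_i=\pi^{-1}(U_i')$ and $R_i=R_i'$.*

*Proof.* A $P_i$-open walk with both ends outside $\mathrm{de}(D)$ avoids $\mathrm{de}(D)$, since it would otherwise have a collider there. Likewise $\omega$ is never an inner node of such a walk. Hence $\mathrm{con}_i$ and $\mathrm{con}_i'$ agree on sets of surviving nodes, and

$$\mathrm{con}_i'(\{\omega\})=\mathrm{con}_i(R).$$

Consider a $P_i$-open walk from a node of $P$ to a node of $U$. Take its last non-collider position occupied by a node $Y\in P$, counting the start as a non-collider. The rest of the walk is $P$-open, so $Y\in R$. Moreover, either this position is the start or $Y\notin P_i$. Applying this to directed paths from $D_i$, and to walks from $P_i$, gives:

(i) if $\mathrm{de}(D_i)$ meets $U$, then it meets $R$;

(ii) $\mathrm{con}_i(U)\subseteq\mathrm{con}_i(R)$.

Now use downward induction on $i$. By (i), Rule 1 and the case $j=n$ of Rule 2 together contribute the value nodes in $\mathrm{de}(D_i)\setminus U$, and they contribute $U$ exactly when $R$ meets $\mathrm{de}(D_i)$. This is the preimage under $\pi$ of what Rule 1 contributes in $\mathcal I'$. The cases $j<n$ of Rule 2 correspond by induction. So $U_i=\pi^{-1}(U_i')$.

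If $\omega\in U_i'$, then Rule 3 and the case $j=n$ of Rule 4 contribute

$$\mathrm{con}_i(U_i\setminus U)\cup\mathrm{con}_i(U)\cup\mathrm{con}_i(R),$$

which equals $\mathrm{con}_i'(U_i')$ by (ii). Otherwise $U_i=U_i'$ is disjoint from $U$, and they again contribute $\mathrm{con}_i'(U_i')$. The cases $j<n$ of Rule 4 correspond by induction, because $U_j$ meets $U_i$ exactly when $U_j'$ meets $U_i'$. So $R_i=R_i'$. $\square$

The next lemma is the familiar numerical side of the elimination.

**Lemma 2.** *Given a realization of $\mathcal I$, put $g(r,d)=E[\sum_{\psi\in U}\psi\mid R=r,\,D=d]$, with $g=0$ if $r$ is impossible. Then $\delta_n(p)$ is the set of maximizers of $g(p_R,\cdot)$. If $\mathcal I'$ is realized by the surviving functions and $\omega(r)=\max_d g(r,d)$, then $Q_i'=Q_i$ for all $i<n$.*

*Proof.* Suppose that an $(R\cup\{D\})$-open walk leads from $P\setminus R$ to $U$. The parentless node $D$ cannot be a collider, so the part of the walk starting at its last visit to $P\setminus R$ is $P$-open. The first node of this part then lies in $R$, a contradiction. Hence $U$ is independent of $P\setminus R$ given $R\cup\{D\}$. Also, $D$ is independent of the set of its non-descendants. Therefore

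$$Q_n(p,d)=E\Big[\sum_{\psi\notin U}\psi\ \Big|\ p\Big]+g(p_R,d).$$

This proves the first claim and gives $\max_d Q_n(p,d)=E'[\Psi'\mid p]$. The second claim follows from (1). $\square$

### 3.3 RESTORING THE LAST DECISION - EXAMPLE AND CONSTRUCTION

To reverse the elimination we must reproduce an arbitrary function $\omega$ of $R$. We shall force $D$ to announce the state of $R$ truthfully, and then pay $\omega$ on the announcement.

**Example 1.** Consider $X\to O\leftarrow H\to\psi\leftarrow D$, where $X$ and $O$ are observed. Let $H$ hold a table $K$ of fair bits, one for each state of $X$, and let $O$ show the entry $K(x)$ for the actual state $x$. The decision names a state $\hat x$ and a bit $t$, and $\psi$ imposes a fine unless $t=K(\hat x)$. The fine can be avoided when $\hat x=x$, and it is incurred with probability $1/2$ otherwise. So $\psi$ enforces the truth without seeing $X$. Furthermore, $O$ is a fair bit independent of $X$, so it would tell an earlier decision nothing about $X$. $\square$

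This device is due to [van Merwijk et al., 2022]. Passing several colliders by means of sums modulo 2 is taken from the single-decision constructions of [Lee and Bareinboim, 2020] and [Everitt et al., 2021].

**Lemma 3.** *Every realization of $\mathcal I'$ can be lifted to a realization of $\mathcal I$ with the following properties.*

*(i) A state of a variable in $P$ consists of its old state, taken from $\mathcal I'$, and a string of extra bits, which is empty for decisions. The old states keep their joint distribution. The extra bits are fair and independent of each other and of the old states.*

*(ii) Writing histories as $(p,e)$, with old states $p$ and extra bits $e$, we have $Q_i((p,e),d)=Q_i'(p,d)$ for all $i<n$.*

*(iii) At every history $(p,e)$ the decision $D$ has a unique optimal option, and this option determines $p_R$.*

*Proof.* Generate the old states as in $\mathcal I'$, and let the value nodes outside $U$ keep their functions of the old states. The variables in $\mathrm{de}(D)$ start with a single state. We now add coordinates to the states. To *send* a value along a directed path means to give each inner node a new coordinate that copies the value from its predecessor, so that the last node can read it. Every use of a node gets its own coordinate, so paths may overlap freely.

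*Construction.* For each $X\in R$ choose a $P$-open walk from $X$ to some $\psi_X\in U$, and split it into directed paths:

$$X\rightsquigarrow O_1\leftsquigarrow H_1\rightsquigarrow O_2\leftsquigarrow\cdots\rightsquigarrow O_m\leftsquigarrow H_m\rightsquigarrow\psi_X .$$

If the walk is directed, then $m=0$. If its first arc points into $X$, then $O_1=X$ and the first path has length zero. The $O_j$ lie in $P$, whereas the $H_j$ and the inner nodes of the paths lie outside $P$. All of these are chance nodes: the $O_j$ and the inner nodes have parents, and $H_j\ne D$ because $H_j$ has a descendant in $P$.

Send the old state $x$ of $X$ along the first path. Let each $H_j$ draw a new table $K_j$ of independent fair bits, indexed by the old states of $X$, and send it along both paths leaving $H_j$. As extra bits,

$$O_1\text{ shows }K_1(x),\qquad O_j\text{ shows the table }K_{j-1}+K_j \pmod 2\quad(2\le j\le m).$$

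Different members of $R$ use independent tables.

An option for $D$ lists, for each $X\in R$, an old state $\hat x$ and, if $m\geq1$, a bit $t_X$. Send the option along a directed path to each member of $U$. These paths avoid $P$. Fix $L>2(\max\omega-\min\omega)$. The utility functions in $U$ are the sums of the following terms:

- For each $X\in R$, the node $\psi_X$ charges a fine $L$ if $m=0$ and $\hat x\neq x$, or if $m\ge1$ and $t_X\ne K_m(\hat x)$.
- One freely chosen member of $U$, the *payer*, pays $\omega$ evaluated at the announced states. (If $U$ is empty, there is nothing to pay.)

Each new coordinate of a chance node depends only on its parents, its own old state and fresh randomness. We have thus defined a realization of $\mathcal I$.

*Verification.* Condition on all old states and on the option for $D$. The tables are still independent and uniform. For a walk with $m\ge1$, the shown bits determine

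$$K_m(x)=K_1(x)+\sum_{j=2}^m (K_{j-1}+K_j)(x)\pmod 2. \tag{2}$$

Together with the bits $K_m(y)$, $y\neq x$, they determine $K_m$, and hence $K_{m-1},\dots,K_1$. There are as many of these bits as there are table entries, so the correspondence is a bijection. It follows that the shown bits and the bits $K_m(y)$, $y\ne x$, taken over all the walks, are independent and fair. This proves (i).

At a given history, the option that announces every $x$ truthfully, with $t_X$ computed from (2), is never fined. It earns $\omega(p_R)$ from $U$. Any other option is fined with probability at least $1/2$: with probability $1/2$ on a walk where $m\ge1$ and $\hat x\ne x$, and with certainty for any other error. Its expected earnings from $U$ are at most $\max\omega-L/2<\min\omega$. The expected utility outside $U$ does not depend on the option, so (iii) holds. By (i) it does not depend on $e$ either, and so

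$$\max_d Q_n((p,e),d)=E'[\Psi'\mid p].$$

By (i) again, conditioning on extra bits does not change the expectation of a function of old states. Hence (1) gives (ii) for $i=n-1,\dots,1$. $\square$

### 3.4 REQUIRED VARIABLES AND RELEVANT UTILITY FUNCTIONS

The three lemmas now give the main result.

**Theorem 1.** *A variable is required for $D_i$ if and only if it lies in $R_i$, and a value node is relevant for $D_i$ if and only if it lies in $U_i$. More precisely:*

*(a) In every realization, $\delta_i(p)$ is determined by $p_{R_i}$, and it is unaffected by changing utility functions outside $U_i$.*

*(b) There is a realization in which every configuration of $P_i$ is a history, $\delta_i$ is single-valued, and for each $X\in R_i$ some change of $X$ alone changes $\delta_i$. In this realization $Q_j=0$ for all $j<i$.*

*(c) For each $\psi\in U_i$ there are two realizations, differing only in $\psi$, whose strategies $\delta_i$ are single-valued and different.*

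*Proof.* We use induction on $n-i$.

Let $i=n$. Part (a) is the first claim of Lemma 2. For (b), realize $\mathcal I'$ by independent fair bits and zero utilities, and apply Lemma 3. For (c), let $D$ have options $0$ and $1$, and send the option $d$ to $\psi$. Let $\psi$ pay $d$ in one realization and $-d$ in the other, with all other utilities zero.

Let $i<n$. By induction the theorem holds for $D_i$ in $\mathcal I'$, and by Lemma 1 we have $R_i=R_i'$ and $U_i=\pi^{-1}(U_i')$. Part (a) follows from Lemma 2, since changing utility functions outside $U_i$ changes only utility functions outside $U_i'$. For (b), lift the realization given by (b) for $\mathcal I'$. For (c), lift the two realizations given for $\pi(\psi)$, using the same walks, paths, payer and sufficiently large fine in both. If $\psi\in U$, take $\psi$ as the payer. The lifts differ only in $\psi$, and they retain their strategies for $D_i$ by Lemma 3(ii). $\square$

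The theorem holds for each admissible order of a PID. It therefore contains Theorem 3 of [Nielsen and Jensen, 1999], as well as their Corollaries 1 and 3.

We now let the order vary. Suppose that a chance variable $A$ is incompatible with $D_i$ and immediately precedes it in $<$, and let $<^*$ be the order with the two exchanged. Then $A$ is *significant* for $D_i$ relative to $<$ if the exchange alters the optimal strategy for $D_i$ in some realization. The following is the criterion given by Rule 5 of Nielsen and Jensen.

**Corollary 1.** *$A$ is significant for $D_i$ relative to $<$ if and only if $A\in R_i$. If $A\notin R_i$, the exchange alters the strategy of no decision.*

*Proof.* If $A\in R_i$, the strategy in Theorem 1(b) depends on $A$, which is impossible under $<^*$. If $A\notin R_i$, then in

$$Q_i^*(p,d)=\sum_a\Pr(a\mid p)\,Q_i((p,a),d)$$

all terms of positive weight have the same maximizers, by Theorem 1(a). These are then the maximizers of the sum, and its maximum is the average of their maxima. So (1) is unchanged for earlier decisions. Later decisions have the same pasts as before. $\square$

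Strategies for different orders have different arguments, already when two adjacent decisions are exchanged. We therefore compare them by the behaviour they prescribe. An *optimal play* is a configuration of all variables, of positive probability, in which every decision takes an option that is optimal for its history. A PID is *welldefined* if, in every realization, all admissible orders have the same optimal plays.

**Corollary 2.** *A PID is welldefined if and only if no admissible order has a decision $D_i$ immediately preceded by an incompatible chance variable $A\in R_i$.*

*Proof.* If two admissible orders differ, some adjacent pair of the first is reversed in the second, and this pair is incompatible. Repeatedly exchanging such pairs leads from one order to the other. Exchanging two chance variables changes no past. Exchanging two decisions only reorders a joint maximization. Under the stated condition, the remaining exchanges preserve the optimal plays by Corollary 1.

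Conversely, suppose that such an $A\in R_i$ exists, and take the realization of Theorem 1(b). It has histories $(p,a)$ and $(p,a')$ with unique optimal options $d\ne d'$. All earlier options are optimal, so $(p,a',d')$ extends to an optimal play for $<$. If this is also an optimal play for $<^*$, where $D_i$ is taken before $A$ is seen, then $(p,a,d')$ extends to an optimal play for $<^*$ too. That play is not optimal for $<$. In either case the two orders disagree. $\square$

Lemma 3 enlarges state spaces. The following example, which is not used in the proofs, shows that this freedom cannot be given up.

**Example 2.** Take the arcs

$$X\to A\leftarrow B\to M\to\psi\leftarrow H\to C\leftarrow D_2,\qquad D_1\to M\leftarrow D_3,$$

and the order $X<D_1<A<D_2<B<C<D_3<M<H$. The rules give in turn $D_2\in R_3$, $\psi\in U_2$, $X\in R_2$ and $X\in R_1$.

Suppose that $M$ is restricted to the states $0$ and $1$. Write $\psi=\alpha(H)+M\beta(H)$ and $h=E[\beta\mid D_2,C]$. Let $s-t$ and $s+t$ be the least and greatest values of $\Pr(M=1\mid D_1,B,d_3)$ over $d_3$, so that $s$ and $t\ge0$ are functions of $D_1$ and $B$. Then

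$$\max_{d_3}Q_3=E[\alpha\mid D_2,C]+sh+t|h|.$$

Since $(D_2,C,H)$ is independent of $(X,D_1,A,B)$, and $B$ is independent of $(X,D_1)$, two more steps of (1) give

$$Q_1=E[\alpha]+E[s\mid D_1]\,E[\beta]+E[t\mid D_1]\,\max_{d_2}E\big[\,|h|\ \big|\ d_2\big].$$

This does not involve $X$. Hence $X$ can matter for $D_1$ only if $M$ is allowed more than two states. $\square$

## 4 ALGORITHMS

Lemma 1 removes the mutual recursion from the rules. For a given order, find the value nodes descending from the last decision, compute $R$ by one run of Bayes-ball [Shachter, 1998], form $\mathcal I'$, and repeat. This is essentially Algorithm 2 of [Shachter, 1999], with a value node in place of its policy node. By Theorem 1, no variable can be dropped from its output on the basis of the graph alone.

## 5 CONCLUSION

We have shown that eliminating the last decision preserves the graphical rules, and that every decision problem on the smaller diagram can be reproduced on the original one. The characterization of Nielsen and Jensen, with its consequences for welldefined decision scenarios, then follows from the case of the last decision. The proof uses no-forgetting throughout, and we make no claim about diagrams with limited memory.

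## References

[Everitt et al., 2021] T. Everitt, R. Carey, E. D. Langlois, P. A. Ortega and S. Legg. Agent incentives: a causal perspective. *AAAI 2021*. arXiv:2102.01685.

[Geiger et al., 1990] D. Geiger, T. Verma and J. Pearl. Identifying independence in Bayesian networks. *Networks* 20, 507–534.

[Lee and Bareinboim, 2020] S. Lee and E. Bareinboim. Characterizing optimal mixed policies: where to intervene and what to observe. *NeurIPS 2020*.

[Nielsen and Jensen, 1999] T. D. Nielsen and F. V. Jensen. Welldefined decision scenarios. *UAI 1999*. arXiv:1301.6729.

[Shachter, 1998] R. D. Shachter. Bayes-ball: the rational pastime. *UAI 1998*. arXiv:1301.7412.

[Shachter, 1999] R. D. Shachter. Efficient value of information computation. *UAI 1999*. arXiv:1301.6739.

[Tatman and Shachter, 1990] J. A. Tatman and R. D. Shachter. Dynamic programming and influence diagrams. *IEEE Transactions on Systems, Man, and Cybernetics* 20, 365–379.

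[van Merwijk et al., 2022] C. van Merwijk, R. Carey and T. Everitt. A complete criterion for value of information in soluble influence diagrams. *AAAI 2022*. arXiv:2202.11629.

[Zhang, 1998] N. L. Zhang. Probabilistic inference in influence diagrams. *UAI 1998*. arXiv:1301.7416.
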